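\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vote}{\mathrm{vote}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\textsf{NP}}

\title{Popular Edges with Two-Sided Quotas and Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{popular edge problem} asks whether a given edge of a bipartite graph with strict preferences lies in a popular matching. Chatterjee and Nimbhorkar solved it for one-to-one instances with critical nodes on one side. They showed that every popular edge of such an instance lies in a minimum size popular matching or in a dominant matching.

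We prove this characterization for many-to-many instances with lower and upper quotas on both sides, provided that the two quotas of each vertex differ by at most one. This covers critical nodes on both sides. The characterization remains true when edges have utilities and only the feasible matchings of maximum utility compete. We solve the popular edge problem for all these instances in polynomial time. Without utilities the time is $O(m(L+1))$, where $m$ is the number of edges and $L$ is the sum of the lower quotas. For arbitrary quotas, the same results hold for a stronger notion that we call seat-popularity.

For the usual notion of popularity, the condition on the quotas is sharp. If a single hospital has lower quota $0$ and upper quota $2$, the characterization can fail and the popular edge problem is \NP-complete.
\end{abstract}

\section{Introduction}

Let $G=(A\cup B,E)$ be a bipartite graph with $m$ edges and no isolated vertices. Each vertex $v$ strictly ranks its neighbours, or equivalently the set $E(v)$ of its edges. The classical solution concept for such a market is stability~\cite{GS62}. G\"ardenfors~\cite{G75} proposed the weaker requirement of \emph{popularity}: no other matching should win a majority vote against the chosen one. Cseh and Kavitha~\cite{CK18} showed how to decide whether a given edge lies in a popular one-to-one matching. Chatterjee and Nimbhorkar~\cite{CN22} did the same when some vertices of $A$ are \emph{critical}, that is, required to be matched.

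Requirements of this kind can arise on both sides at once. Certain students may need a mentor, while certain mentors must receive several students. The organizer may also have an objective that takes precedence over the vote. We use the following model.

\begin{definition}[Feasible and optimal matchings]
An \emph{instance} consists of $G$, integer quotas $0\le q^-(v)\le q^+(v)$ for every vertex, and utilities $u:E\to\mathbb Q$. The \emph{gap} of $v$ is $q^+(v)-q^-(v)$. For $M\subseteq E$ let $M(v)=M\cap E(v)$. We call $M$ a \emph{feasible matching} if $q^-(v)\le |M(v)|\le q^+(v)$ for all $v$. A feasible matching is \emph{optimal} if it has maximum total utility among feasible matchings.
\end{definition}

We always assume that a feasible matching exists, and we put $L=\sum_v q^-(v)$. Thus $L\le 2m$. An instance \emph{without utilities} has $u=0$, so that all its feasible matchings are optimal.

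For distinct $e,f\in E(v)$, let $\vote_v(e,f)$ be $+1$ if $v$ prefers $e$ to $f$, and $-1$ otherwise. A vertex with several partners casts several votes.

\begin{definition}[Correspondence]
A \emph{correspondence} $\pi$ from $M$ to $N$ specifies, for each vertex $v$, a set $\pi_v$ of disjoint pairs $(f,e)$ with $f\in M(v)\setminus N(v)$ and $e\in N(v)\setminus M(v)$. The unpaired edges of $N(v)\setminus M(v)$ are the \emph{gains} of $v$, and the unpaired edges of $M(v)\setminus N(v)$ are its \emph{losses}. Let $g_v$ and $l_v$ be their numbers. The \emph{margin} of $N$ over $M$ is
\[
\Delta_\pi(N,M)=\sum_{v\in A\cup B}\Big(g_v-l_v+\sum_{(f,e)\in\pi_v}\vote_v(e,f)\Big).
\]
We call $\pi$ \emph{standard} if no vertex has both a gain and a loss.
\end{definition}

\begin{definition}[Popular and dominant matchings]
An optimal matching $M$ is \emph{popular} if $\Delta_\pi(N,M)\le0$ for every optimal $N$ and every standard $\pi$. It is \emph{dominant} if, in addition, this inequality is strict whenever $|N|>|M|$.
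\end{definition}

This is the voting rule of Brandl and Kavitha~\cite{BK17}. When all upper quotas are $1$, it is the ordinary majority vote. The \emph{popular edge problem} asks whether a given edge belongs to some popular matching.

We need one more notion. Think of $v$ as having $q^+(v)$ seats, each with one vote, of which $q^-(v)$ are critical. In a standard correspondence, a newcomer must take a vacated seat if one is available. We now also let it take an empty seat while a non-critical seat is vacated.

\begin{definition}[Seat-popular matching]
A correspondence from $M$ to $N$ is a \emph{seat correspondence} if every vertex $v$ satisfies
\[
g_v\le q^+(v)-|M(v)|\qquad\text{and}\qquad l_v\le |M(v)|-q^-(v).
\]
An optimal matching $M$ is \emph{seat-popular} if $\Delta_\pi(N,M)\le0$ for every optimal $N$ and every seat correspondence $\pi$.
\end{definition}

Since $g_v-l_v=|N(v)|-|M(v)|$, a standard correspondence between feasible matchings is a seat correspondence. Hence seat-popular matchings are popular. Call $M$ \emph{tight} if $|M(v)|\in\{q^-(v),q^+(v)\}$ for all $v$. Every seat correspondence from a tight matching is standard, so tight popular matchings are seat-popular. In particular, \emph{the two notions coincide when every gap is at most one}.

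\subsection{Our contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider an instance with arbitrary utilities in which every gap is at most one. For every popular matching $M$, there are a minimum size popular matching $M_0$ and a dominant matching $M_1$ such that
\[
M_0\cap M_1\subseteq M\subseteq M_0\cup M_1 .
\]
For arbitrary gaps, the same conclusion holds for every seat-popular $M$, and $M_0,M_1$ can be chosen seat-popular.
\end{theorem}

The main theorem of~\cite{CN22} follows from the second inclusion, by taking $u=0$, all upper quotas equal to $1$, and all lower quotas in $B$ equal to $0$. Theorem~\ref{thm:main} goes further already for one-to-one matchings. It allows a critical set $C\subseteq A\cup B$. It also applies when $C$ cannot be matched completely: with $q^-=0$ and $u(e)=|e\cap C|$, the popular matchings are the popular critical matchings of~\cite{Kav21}. Other utilities express several priority classes or edge costs.

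\begin{theorem}\label{thm:algo}
Given an instance and an edge $e^*$, we can find a seat-popular matching containing $e^*$, or decide that there is none, in polynomial time. The same holds with ``avoiding'' in place of ``containing''. Without utilities the time is $O(m(L+1))$. With utilities it is $O(m^2)$ plus the time to solve one linear program. If every gap is at most one, this solves the popular edge problem.
\end{theorem}

For one-to-one instances with a critical set $C\subseteq A\cup B$ that can be matched completely, the time is therefore $O(m(|C|+1))$.

\medskip\noindent
\textbf{Hardness in the many-to-one setting:}
In a Hospital-Residents instance, the vertices of $A$ (residents) have upper quota $1$, and the vertices of $B$ are called hospitals. One vertex of gap two is enough to make the problem hard.

\begin{theorem}\label{thm:hard}
Consider Hospital-Residents instances without utilities, with all lower quotas $0$, in which one hospital has upper quota $2$ and two neighbours, and all other upper quotas are $1$.
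\begin{enumerate}[(i)]
\item In some such instance, an edge lies in a popular matching but in no minimum size popular matching and in no dominant matching.
\item The popular edge problem is \NP-complete for these instances.
\end{enumerate}
\end{theorem}

In these instances, two matchings have exactly one standard correspondence. So Theorem~\ref{thm:hard} also holds for definitions of popularity that fix a correspondence function, as in~\cite{NN17,CN22}.

\subsection{Overview of our algorithm}

We first remove the utilities. We then certify seat-popularity by an integer \emph{level} on every edge. A certificate in which the matching edges are even and the other edges are odd proves that the matching is a minimum size popular matching. The opposite pattern proves that it is dominant. For each of the two patterns, we define a monotone map whose fixed points give such certificates. The algorithm for an edge $e^*=(a,b)$ has two steps.
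\begin{enumerate}[(i)]
\item For each of the two maps, walk through an increasing sequence of fixed points by making $b$ repeatedly reject its worst edge.
\item Answer yes if and only if one of the matchings seen contains $e^*$.
\end{enumerate}

A general certificate mixes the two patterns. To prove Theorem~\ref{thm:main}, we round it to one pattern in two ways, downwards and upwards. We show that a fixed point lies between the two roundings, and that its matching agrees with $M$ on every edge that needed no rounding.

\subsection{Related Results}

For one-to-one instances without critical nodes, Cseh and Kavitha~\cite{CK18} proved that every popular edge lies in a stable or a dominant matching, and gave an $O(m)$ algorithm. In that setting one forbidden edge can also be handled~\cite{FPZ18}, whereas two forced edges, or two forbidden edges, make the problem \NP-hard~\cite{FKPZ19}. So Theorem~\ref{thm:algo} does not extend to arbitrary pairs of edges unless $\textsf{P}=\NP$.

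The existence and computation of popular matchings have been studied with critical nodes and lower quotas~\cite{NN17,Kav21,NNRS22} and with utilities~\cite{Kav24,CKTY24}. In some settings even a minimum cost popular solution can be computed, which settles the edge problem there. These include popularity among maximum matchings~\cite{Kav21icalp}, among largest maximum-utility matchings~\cite{Kav24}, and among many-to-many perfect matchings~\cite{KM24}. The last is the case in which all gaps are zero. In each of these three settings, all competing matchings have the same size.

We use several known ideas.
\begin{itemize}
\item Levels are a form of the dual certificates of~\cite{KMN11,Kav16,BK17,Kav21}. The cycle argument in Lemma~\ref{lem:levels} is close to one in~\cite{KM24}. Strengthening popularity by admitting more pairings appears in~\cite{CKY22}, under the name super popularity.
\item Duality is used to handle utilities in~\cite{Kav24,CKTY24}.
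\item Our choice rule follows the multi-level proposal algorithms of~\cite{Kav14,NNRS22}. Describing stable outcomes as fixed points of a monotone map is the approach of~\cite{Ada00,Fle03,HM05}. The walk in step~(i) adapts the break-marriage and stable-husbands procedures~\cite{MW71,KMP90}.
\item Our hardness proof adapts the chains of four-vertex gadgets with consistency edges from~\cite{CFKP18}.
\end{itemize}
The new ingredients are the rounding argument and the gadget with one hospital of upper quota two.

\medskip\noindent
\textbf{A comparison with~\cite{CN22}:}
The proof in~\cite{CN22} splits the vertices into three parts by means of alternating paths. We split the edges into two parts by parity, and we treat $A$ and $B$ symmetrically. We do not use any result of that paper.

Figure~1 of~\cite{CN22} gives a many-to-one instance with a popular edge that lies in no stable and no dominant matching, where popularity refers to a fixed correspondence function. Our results show that this example depends on the function chosen. Its only hospital of upper quota two is full in every maximal matching, so a matching that is popular for all correspondences is tight, and Theorem~\ref{thm:main} applies to it. (In that setting our $M_0$ is stable; see the remark after Lemma~\ref{lem:types}.) The example for Theorem~\ref{thm:hard}(i) has no such dependence.

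\subsection{Organization of the paper}

Section~\ref{sec:red} removes the utilities and introduces the levels and the monotone maps. Section~\ref{sec:algo} proves Theorems~\ref{thm:main} and~\ref{thm:algo}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

\section{The Reductions}\label{sec:red}

We write $\chi_S$ for the indicator vector of $S\subseteq E$, and we compare vectors coordinatewise. Let $\sigma_v=+1$ for $v\in A$ and $\sigma_v=-1$ for $v\in B$.

\subsection{Reduction to an instance without utilities}

\begin{lemma}\label{lem:util}
By solving one linear program, we can find a set $I\subseteq E$ and an instance $G'$ without utilities on a subgraph of $G$, such that $M\mapsto M\setminus I$ is a bijection from the optimal matchings of $G$ to the feasible matchings of $G'$. Every optimal matching contains $I$. The bijection and its inverse preserve popularity, seat-popularity and dominance.
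\end{lemma}

\begin{proof}
Maximize $\sum_e u(e)z_e$ subject to $0\le z_e\le1$ for all $e$ and $q^-(v)\le\sum_{e\in E(v)}z_e\le q^+(v)$ for all $v$. The constraint matrix is totally unimodular, so the optimal matchings are exactly the integral optimal solutions. Fix an optimal dual solution. By complementary slackness, a feasible matching is optimal if and only if it meets with equality every constraint that has a positive dual variable. These equalities say that it contains a certain set $I$, avoids a certain set $O$, and has a prescribed degree $d_v\in\{q^-(v),q^+(v)\}$ at each vertex $v$ of a certain set $T$.

Delete $I\cup O$ and let $i_v=|I(v)|$. For $v\in T$, set both quotas to $d_v-i_v$. For $v\notin T$, set them to $\max\{0,q^-(v)-i_v\}$ and $q^+(v)-i_v$. Discard isolated vertices. This defines $G'$ and gives the bijection. The sets $M\setminus N$ and $N\setminus M$ are unchanged, and hence so are size differences, standard correspondences and margins.

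Seat correspondences are unchanged as well. For $v\notin T$, the only new requirement is $l_v\le|M(v)|-i_v$, which holds automatically. For $v\in T$ we have $g_v=l_v$, and in either instance the seat condition says that $g_v=l_v=0$.
\end{proof}

It is thus enough to prove Theorem~\ref{thm:main} without utilities. From now on $u=0$ unless stated otherwise.

\subsection{Levels of edges}

\begin{definition}[Level function]
Let $M$ be a feasible matching. A map $p:E\to\mathbb Z$ is a \emph{level function} for $M$ if the following hold at every vertex $v$.
\begin{enumerate}[(L1)]
\item $\sigma_v\big(p(e)-p(f)\big)\ge\vote_v(e,f)$ for all $f\in M(v)$ and $e\in E(v)\setminus M$.
\item If $|M(v)|<q^+(v)$, then $\sigma_v\,p(e)\ge1$ for all $e\in E(v)\setminus M$.
\item If $|M(v)|>q^-(v)$, then $\sigma_v\,p(f)\le1$ for all $f\in M(v)$.
\end{enumerate}
It has \emph{type} $\eps\in\{0,1\}$ if $M=\{e\in E: p(e)\equiv\eps\pmod 2\}$.
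\end{definition}

\begin{lemma}\label{lem:levels}
A feasible matching is seat-popular if and only if it has a level function. In that case it has one with $|p(e)|\le 2L+2$ for all $e$.
\end{lemma}

\begin{proof}
\emph{Sufficiency.} Let $p$ be a level function for $M$, and let $\pi$ be a seat correspondence from $M$ to a feasible $N$. Consider the contribution of a vertex $v$ to the margin. By (L1), a pair $(f,e)$ contributes at most $\sigma_v(p(e)-p(f))$. A gain $e$ requires $|M(v)|<q^+(v)$, so it contributes $1\le\sigma_vp(e)$ by (L2). A loss $f$ requires $|M(v)|>q^-(v)$, so it contributes $-1\le-\sigma_vp(f)$ by (L3). Therefore
\begin{equation}\label{eq:sum}
\Delta_\pi(N,M)\le\sum_v\sigma_v\Big(\sum_{e\in N(v)}p(e)-\sum_{f\in M(v)}p(f)\Big)=0,
\end{equation}
because the two ends of each edge have opposite signs.

\emph{Necessity.} Add a symbol $z$ with $p(z)=0$. Every condition has the form $p(j)-p(i)\ge c$, and we represent it by an arc $i\to j$ of weight $c$ in a digraph on $E\cup\{z\}$. With $f\in M$ and $e\notin M$, the arcs are as follows.
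\begin{center}
\begin{tabular}{l|ccc}
 & (L1), weight $\vote_v(e,f)$ & (L2), weight $+1$ & (L3), weight $-1$\\ \hline
$v\in A$ & $f\to e$ & $z\to e$ & $f\to z$\\
$v\in B$ & $e\to f$ & $e\to z$ & $z\to f$
\end{tabular}
\end{center}
If this system of difference constraints has no integer solution, the digraph has a simple cycle of positive weight. Let $S\subseteq E$ consist of the nodes of this cycle other than $z$, and let $N=M\oplus S$.

By the table, the cycle enters each edge of $S$ by an arc belonging to one of its ends, and leaves it by an arc belonging to the other end. Read the (L1), (L2) and (L3) arcs of the cycle as pairs, gains and losses respectively. This gives a correspondence $\pi$ from $M$ to $N$ whose margin is the weight of the cycle.

The cycle enters and leaves $z$ at most once, so the table shows that $g_v\le 1$ and $l_v\le1$ for every $v$. A gain occurs only if $|M(v)|<q^+(v)$, and a loss only if $|M(v)|>q^-(v)$. Hence $N$ is feasible and $\pi$ is a seat correspondence. So $M$ is not seat-popular.

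\emph{The bound.} Choose a level function that minimizes $\sum_e|p(e)|$. By (L3), if $f\in M$ has $p(f)\ge2$, then its end in $A$ is at its lower quota. There are at most $L$ such edges. So for some $k\in\{2,4,\dots,2L+2\}$, no edge of $M$ has level $k$ or $k+1$.

Subtract $1$ from every level greater than $k$. The changed levels remain at least $2$, so (L2) and (L3) are unaffected. The left side of (L1) changes only if exactly one of $p(e),p(f)$ exceeds $k$. These two levels then differ by at least $2$, because $p(f)\notin\{k,k+1\}$. The left side was at least $-1$, so it was in fact at least $2$, and it remains at least $1$. Thus we still have a level function. By minimality, no level exceeded $k$. The lower bound follows by exchanging $A$ with $B$ and $p$ with $-p$.
\end{proof}

\begin{lemma}\label{lem:types}
A feasible matching $M$ with a level function of type $0$ is a minimum size popular matching. A feasible matching with a level function of type $1$ is dominant.
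\end{lemma}

\begin{proof}
In both cases $M$ is popular by Lemma~\ref{lem:levels}. Let $N$ be feasible and let $\pi$ be a standard correspondence from $M$ to $N$.

For type $1$, parity makes every inequality in (L2) strict. If $|N|>|M|$, some vertex has a gain, so the inequality in~\eqref{eq:sum} is strict. Thus $M$ is dominant.

For type $0$, every inequality in (L3) is strict. If $|N|<|M|$, some vertex has a loss, so $\Delta_\pi(N,M)<0$. Reversing the pairs gives a standard correspondence from $N$ to $M$ with positive margin. Thus $N$ is not popular.
\end{proof}

We remark that if all lower quotas are $0$ and $p$ has type $0$, then (L3) gives $p=0$ on $M$. By (L1) and (L2), a blocking edge $e$ would need both $p(e)\ge1$ and $p(e)\le-1$. So $M$ is stable in this case.

\subsection{Reduction to a fixed point problem}

Fix $\eps\in\{0,1\}$ and let $X_\eps=(\eps+2\mathbb Z)^E$. Given $x\in X_\eps$, the \emph{$x$-order} of a vertex $v$ lists $E(v)$ by increasing value of $\sigma_vx(e)$. Among edges of equal value, those preferred by $v$ come first. The edge $e$ in position $j$ is \emph{chosen} by $v$ if
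\[
j\le q^-(v),\qquad\text{or}\qquad j\le q^+(v)\ \text{ and }\ \sigma_vx(e)\le1 .
\]
The set $\Ch_v(x)$ of chosen edges is an initial segment of the $x$-order. Its size is the median of
\[
q^-(v),\qquad q^+(v),\qquad |\{e\in E(v):\sigma_vx(e)\le1\}| .
\]

\begin{observation}\label{obs:choice}
Let $x,x'\in X_\eps$ satisfy $\sigma_vx\le\sigma_vx'$.
\begin{enumerate}[(a)]
\item $|\Ch_v(x')|\le|\Ch_v(x)|$.
\item If $e\in\Ch_v(x)$ and $x'(e)=x(e)$, then $e\in\Ch_v(x')$.
\end{enumerate}
\end{observation}

Part (a) follows from the formula for the size. Part (b) holds because the position of $e$ in the $x'$-order is no later than its position in the $x$-order.

Let $\Ch_A(x)=\bigcup_{a\in A}\Ch_a(x)$ and $\Ch_B(x)=\bigcup_{b\in B}\Ch_b(x)$. Define maps from $X_\eps$ to itself by
\[
\alpha(x)=x-2\chi_{E\setminus\Ch_A(x)},\qquad
\beta(y)=y+2\chi_{E\setminus\Ch_B(y)},\qquad
F=\beta\circ\alpha .
\]
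Put $P(x)=\Ch_A(x)$ and $Q(x)=\Ch_B(\alpha(x))$. Then
\begin{equation}\label{eq:F}
F(x)=x+2\chi_{P(x)}-2\chi_{Q(x)} .
\end{equation}
So $x$ is a fixed point of $F$ exactly when $P(x)=Q(x)$.

\subsection{Correctness of the reduction}

\begin{lemma}\label{lem:mono}
The maps $\alpha$, $\beta$ and $F$ are order-preserving.
\end{lemma}

\begin{proof}
Let $x\le x'$ in $X_\eps$ and let $e\in E$. If $x(e)<x'(e)$, then $x(e)+2\le x'(e)$, which gives $\alpha(x)(e)\le\alpha(x')(e)$ and $\beta(x)(e)\le\beta(x')(e)$. Suppose that $x(e)=x'(e)$. By Observation~\ref{obs:choice}(b), $e\in\Ch_A(x)$ implies $e\in\Ch_A(x')$, and $e\in\Ch_B(x')$ implies $e\in\Ch_B(x)$. The same two inequalities follow.
\end{proof}

\begin{lemma}\label{lem:fixed}
If $x\in X_\eps$ is a fixed point of $F$, then $P(x)$ is a feasible matching with a level function of type $\eps$.
\end{lemma}

\begin{proof}
Let $M=P(x)=Q(x)$ and $p=x-\chi_{E\setminus M}$. The levels have the parities required for type $\eps$. Write $x_v=x$ for $v\in A$ and $x_v=\alpha(x)$ for $v\in B$. Then $M(v)=\Ch_v(x_v)$ for every $v$, so $M$ is feasible. For $f\in M(v)$ and $e\in E(v)\setminus M$ we have
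\[
\sigma_vx_v(f)=\sigma_vp(f),\qquad \sigma_vx_v(e)=\sigma_vp(e)+1 .
\]
All coordinates of $x_v$ have the same parity. Hence $f$ precedes $e$ in the $x_v$-order if and only if
\begin{equation}\label{eq:order}
\sigma_v\big(x_v(e)-x_v(f)\big)\ge1+\vote_v(e,f).
\end{equation}
Since $M(v)$ is an initial segment, this gives (L1). If $|M(v)|<q^+(v)$, every unchosen edge has $\sigma_vx_v(e)\ge2$, which gives (L2). If $|M(v)|>q^-(v)$, every chosen edge has $\sigma_vx_v(f)\le1$, which gives (L3).
\end{proof}

\section{The Popular Edge Algorithm}\label{sec:algo}

Let $K=2L+4$, and let $\mathcal F_\eps$ be the set of fixed points of $F$ in $X_\eps\cap[-K,K]^E$. Both Theorem~\ref{thm:main} and the algorithm rest on the next statement, which we prove in Sections~\ref{sec:part} and~\ref{sec:transform}.

\begin{theorem}\label{thm:convert}
For every seat-popular matching $M$ there is a partition $E=E_0\,\dot\cup\,E_1$ with the following property. For each $\eps\in\{0,1\}$, some $x^*\in\mathcal F_\eps$ satisfies $P(x^*)\cap E_\eps=M\cap E_\eps$.
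\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If all gaps are at most one, popular matchings are seat-popular. So it suffices to treat a seat-popular $M$, and by Lemma~\ref{lem:util} we may take $u=0$. Let $M_\eps=P(x^*)$ be given by Theorem~\ref{thm:convert}. By Lemmas~\ref{lem:fixed}, \ref{lem:levels} and~\ref{lem:types}, both matchings are seat-popular, $M_0$ is a minimum size popular matching, and $M_1$ is dominant. On each edge, $M$ agrees with $M_0$ or with $M_1$. This gives both inclusions.
\end{proof}

\subsection{Partition Method}\label{sec:part}

By Lemma~\ref{lem:levels}, $M$ has a level function $p$ with all values in $[-2L-2,\,2L+2]$. Define
\[
\hat x=p+\chi_{E\setminus M},\qquad
\hat y=p-\chi_{E\setminus M},\qquad
E_\eps=\{e\in E:\hat x(e)\equiv\eps \pmod 2\}.
\]
Fix $\eps$. Round every coordinate of $\hat x$ down to $\eps+2\mathbb Z$ to obtain $x^-$, and up to obtain $x^+$. Obtain $y^-$ and $y^+$ from $\hat y$ in the same way. The vectors $x^-\le x^+$ lie in $[-K,K]^E$ and agree on $E_\eps$. Moreover,
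\begin{equation}\label{eq:xy}
y^-=x^--2\chi_{E\setminus M},\qquad y^+=x^+-2\chi_{E\setminus M}.
\end{equation}

\begin{lemma}\label{lem:round}
We have $\Ch_B(y^-)\subseteq M\subseteq\Ch_A(x^-)$ and $\Ch_A(x^+)\subseteq M\subseteq\Ch_B(y^+)$.
\end{lemma}

\begin{proof}
Throughout, $f$ is an edge of $M$ and $e$ is an edge outside $M$ at the vertex considered. For $a\in A$ and $b\in B$, condition (L1) reads
\[
\hat x(e)-\hat x(f)\ge1+\vote_a(e,f),\qquad
\hat y(f)-\hat y(e)\ge1+\vote_b(e,f).
\]
The right sides are even. Each of the two roundings is monotone and commutes with adding an even number, so it preserves these inequalities. By the criterion~\eqref{eq:order}, $M(a)$ is an initial segment of both the $x^-$-order and the $x^+$-order of $a$. Likewise, $M(b)$ is an initial segment of both the $y^-$-order and the $y^+$-order of $b$.

Suppose that $M(v)$ is an initial segment of the $x$-order of $v$, for some $x\in X_\eps$. As $M$ is feasible, the choice rule gives two implications.
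\begin{enumerate}[(i)]
\item If $|M(v)|=q^-(v)$, or if $\sigma_vx(f)\le1$ for all $f$, then $M(v)\subseteq\Ch_v(x)$.
\item If $|M(v)|=q^+(v)$, or if $\sigma_vx(e)\ge2$ for all $e$, then $\Ch_v(x)\subseteq M(v)$.
\end{enumerate}

Rounding down preserves upper bounds. If $|M(a)|>q^-(a)$, then $x^-(f)\le\hat x(f)\le1$ by (L3). So (i) gives $M\subseteq\Ch_A(x^-)$. If $|M(b)|<q^+(b)$, then $y^-(e)\le\hat y(e)\le-2$ by (L2). So (ii) gives $\Ch_B(y^-)\subseteq M$.

Rounding up preserves lower bounds. If $|M(a)|<q^+(a)$, then $x^+(e)\ge\hat x(e)\ge2$ by (L2). So (ii) gives $\Ch_A(x^+)\subseteq M$. If $|M(b)|>q^-(b)$, then $y^+(f)\ge\hat y(f)\ge-1$ by (L3). So (i) gives $M\subseteq\Ch_B(y^+)$.
\end{proof}

\subsection{Transformation Procedure}\label{sec:transform}

The transformation starts at $x^-$ and applies $F$ until the vector stops changing.

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
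Lemma~\ref{lem:round} and~\eqref{eq:xy} give
\[
\alpha(x^-)\ge y^-,\qquad \beta(y^-)\ge x^-,\qquad
\alpha(x^+)\le y^+,\qquad \beta(y^+)\le x^+ .
\]
By Lemma~\ref{lem:mono},
\[
x^-\le F(x^-)\le F(x^+)\le x^+ .
\]
So the sequence $x^-,F(x^-),F^2(x^-),\dots$ is non-decreasing and bounded by $x^+$. It reaches a fixed point $x^*$ with $x^-\le x^*\le x^+$, and hence $x^*\in\mathcal F_\eps$.

Let $e\in E_\eps$. Then $x^-(e)=x^*(e)=x^+(e)$. By Lemma~\ref{lem:round} and Observation~\ref{obs:choice}(b),
\[
e\in M\ \Rightarrow\ e\in\Ch_A(x^-)\ \Rightarrow\ e\in\Ch_A(x^*)\ \Rightarrow\ e\in\Ch_A(x^+)\ \Rightarrow\ e\in M .
\]
Thus $M$ and $P(x^*)=\Ch_A(x^*)$ agree on $E_\eps$.
\end{proof}

\subsection{Searching the fixed points}

Given a vertex $b\in B$, Algorithm~\ref{alg:walk} finds every set of edges that $b$ receives at a point of $\mathcal F_\eps$.

\begin{algorithm}[ht]
\caption{Walk through the fixed points}\label{alg:walk}
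\textbf{Input:} An instance without utilities, a parity $\eps$, and a vertex $b\in B$.
\begin{algorithmic}[1]
\State Let $x$ be the least vector of $X_\eps\cap[-K,K]^E$
\While{every coordinate of $x$ is at most $K$}
  \If{there is an edge $e\in P(x)\setminus Q(x)$}
    \State $x(e)\gets x(e)+2$
  \ElsIf{$P(x)\ne Q(x)$}
    \State \textbf{stop}
  \Else
    \State \emph{Visit} the fixed point $x$
    \If{$\Ch_b(\alpha(x))=\emptyset$} \textbf{stop} \EndIf
    \State Let $f$ be the last edge of $\Ch_b(\alpha(x))$ in the $\alpha(x)$-order of $b$
    \State $x(f)\gets x(f)+2$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
For every $x^*\in\mathcal F_\eps$, Algorithm~\ref{alg:walk} visits a fixed point $x$ such that $P(x)\cap E(b)=P(x^*)\cap E(b)$.
\end{lemma}

\begin{proof}
Suppose that it does not. We show that an iteration starting with $x\le x^*$ does not stop, and ends with $x\le x^*$. This is a contradiction, since $x\le x^*$ holds initially and each such iteration raises a coordinate.

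So let $x\le x^*$. If the iteration picks $e\in P(x)\setminus Q(x)$, then~\eqref{eq:F} and Lemma~\ref{lem:mono} give
\[
x(e)+2=F(x)(e)\le F(x^*)(e)=x^*(e),
\]
as required.

Otherwise $P(x)\subseteq Q(x)$. Put $y=\alpha(x)$ and $y^*=\alpha(x^*)$, so that $y\le y^*$. By Observation~\ref{obs:choice}(a), we have $|\Ch_v(x)|\ge|\Ch_v(x^*)|$ for $v\in A$, and $|\Ch_v(y^*)|\ge|\Ch_v(y)|$ for $v\in B$. Summing gives
\begin{equation}\label{eq:count}
|P(x)|\ge|P(x^*)|=|Q(x^*)|\ge|Q(x)| .
\end{equation}
Hence equality holds in all these inequalities. In particular, $x$ is a fixed point and is visited, and $|\Ch_b(y)|=|\Ch_b(y^*)|$. These two sets differ by our assumption, so they are non-empty, and the iteration selects an edge $f$.

Suppose that $x(f)=x^*(f)$. Since $f\in P(x)$, Observation~\ref{obs:choice}(b) gives $f\in P(x^*)=Q(x^*)$. Therefore $y(f)=y^*(f)$ and $f\in\Ch_b(y^*)$. As $y\le y^*$, every edge that precedes $f$ in the $y$-order of $b$ also precedes it in the $y^*$-order. So $\Ch_b(y)\subseteq\Ch_b(y^*)$, which is impossible for distinct sets of equal size. Hence $x(f)+2\le x^*(f)$.
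\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:walk} can be implemented in $O(mK)$ time, with a constant-time test for membership in $P(x)$ at each visit.
\end{lemma}

\begin{proof}
The vectors $x$ and $y=\alpha(x)$ never decrease, and they stay in $[-K-2,K+2]^E$. So there are $O(mK)$ iterations and $O(mK)$ changes of coordinates.

For each vertex $v$, list the pairs $(e,i)$ with $e\in E(v)$, $i\equiv\eps\pmod2$ and $|i|\le K+2$. Order them by increasing $\sigma_vi$, and then by the preference of $v$. The lists have total length $O(mK)$. For each edge $e$, mark $(e,x(e))$ at its end in $A$ and $(e,y(e))$ at its end in $B$. All the marks in one list move in the same direction. Hence, for fixed $j$, a pointer to the $j$-th mark also moves in one direction. Its total cost is linear in the length of the list and the number of moves.

Keep such pointers for $j=q^-(v)$ and $j=\min\{q^+(v),|E(v)|\}$, where the $0$-th mark is a position before the start of the list. The chosen edges are the marks up to a cutoff. This cutoff is the median of the two pointers and the last position with $\sigma_vi\le1$, so it too moves in one direction. An edge enters or leaves the chosen set only when its mark moves or the cutoff passes its mark.

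After each raise we update $\Ch_A(x)$, then $y$, and then $\Ch_B(y)$. We keep $P(x)\setminus Q(x)$ and $Q(x)\setminus P(x)$ as doubly linked lists. By the above, all this takes $O(mK)$ time in total. Finally, the visited fixed points form an increasing sequence. By the equality case of~\eqref{eq:count}, $|\Ch_b(y)|$ is the same at all of them. So one more pointer in the list of $b$ yields the edge $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
First let $u=0$ and $e^*=(a,b)$. Run Algorithm~\ref{alg:walk} with the vertex $b$, once for each parity. At every visit, test whether $e^*\in P(x)$. Each matching seen is seat-popular by Lemmas~\ref{lem:fixed} and~\ref{lem:levels}.

Conversely, let $M$ be seat-popular, and choose $\eps$ with $e^*\in E_\eps$. By Theorem~\ref{thm:convert} and Lemma~\ref{lem:walk}, some matching seen agrees with $M$ on $e^*$. So we find a seat-popular matching containing $e^*$, or avoiding $e^*$, whenever there is one. By Lemma~\ref{lem:time}, the time is $O(m(L+1))$.

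With utilities, first apply Lemma~\ref{lem:util}. The lower quotas of $G'$ sum to at most $2m$, which gives the bound $O(m^2)$. If $e^*$ has been deleted, it lies in all optimal matchings or in none. Then we only need some seat-popular matching, and we run the algorithm with any $b$. If $G'$ has no edges, $I$ is the only optimal matching.
\end{proof}

\section{Hardness in the Many-to-One Setting}\label{sec:hard}

In this section all lower quotas are $0$. A hospital $h$ has upper quota $2$ and preference list $r,s$. All other upper quotas are $1$. Let $G_1$ be the instance in which the quotas of $h$ are changed to $0$ and $1$, and let $G_2$ be the one in which they are changed to $1$ and $2$. All gaps in $G_1$ and $G_2$ are one. Every feasible matching of $G$ is feasible in at least one of them. Therefore:

\begin{observation}\label{obs:split}
A feasible matching $M$ with $|M(h)|=1$ is popular in $G$ if and only if it is popular in both $G_1$ and $G_2$.
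\end{observation}

Let $M$ be a feasible matching with $M(h)=\{(r,h)\}$, in which $s$ has a partner that it prefers to $h$. For an end $v$ of an edge $e\notin M$, put $\vote_v(e)=\vote_v(e,f)$ if $M(v)=\{f\}$, and $\vote_v(e)=+1$ if $v$ is unmatched. The \emph{weight} of $e=(a,b)$ is $\wt(e)=\vote_a(e)+\vote_b(e)$.

Call an integer labelling $\lambda$ of the vertices \emph{valid} if partners in $M$ have equal labels, unmatched vertices have label $0$, and
\[
\wt(a,b)\le\lambda(b)-\lambda(a)\qquad\text{for all }(a,b)\in E\setminus M .
\]

\begin{lemma}\label{lem:two}
Let $M$ be as above, and let $\lambda_1,\lambda_2$ be valid labellings. Suppose that $\lambda_2(r)=\lambda_2(h)=-2$ and $\lambda_2(s)=0$, and that all other values of $\lambda_1$ and $\lambda_2$ lie in $\{-1,0,1\}$. Then $M$ is popular.
\end{lemma}

\begin{proof}
For $e=(a,b)$, let $p_i(e)=\lambda_i(a)$ if $e\in M$, and $p_i(e)=\lambda_i(a)+\vote_a(e)$ otherwise. We check that $p_i$ is a level function for $M$ in $G_i$. Validity gives (L1) at all vertices and (L2) at unmatched vertices. The only other case of (L2) is at $h$ in $G_2$, where $p_2(s,h)=-1$. The bounds on the labels give (L3), which imposes no condition at $h$ in $G_2$. Now apply Lemma~\ref{lem:levels} and Observation~\ref{obs:split}.
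\end{proof}

\subsection{A counter-example}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(i)]
Take the following residents (left) and hospitals (right).
\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
$r$: & $w,\ h$ & $h$: & $r,\ s$\\
$s$: & $b,\ w,\ h$ & $w$: & $r,\ s,\ a$\\
$a$: & $w$ & $b$: & $d,\ c,\ s$\\
$c$: & $b$ & $t$: & $d$\\
$d$: & $b,\ t$ & &
\end{tabular}
\end{center}
Let $M=\{(r,h),(s,w),(c,b),(d,t)\}$. The other edges $(r,w)$, $(s,h)$, $(s,b)$, $(a,w)$, $(d,b)$ have weights $2,-2,0,0,2$. Label the four pairs of $M$, in the order listed, by $-1,1,1,-1$ for $\lambda_1$ and by $-2,0,1,-1$ for $\lambda_2$. Give $a$ the label $0$. Both labellings are valid, so $M$ is popular by Lemma~\ref{lem:two}.

Popular matchings are maximal. The only other maximal matching containing $(s,w)$ is $\{(r,h),(s,w),(d,b)\}$, and $\{(r,w),(s,b),(d,t)\}$ has margin $1$ over it. So $M$ is the only popular matching that contains $(s,w)$.

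The matching $\{(r,w),(s,h),(d,b)\}$ is smaller than $M$. It is popular, since it has the level function that is $0$ on its edges, $-1$ on $(r,h)$ and $(d,t)$, and $1$ elsewhere. The matching $\{(r,h),(s,h),(a,w),(c,b),(d,t)\}$ is larger than $M$ and has margin $0$ over it. So $M$ is neither a minimum size popular matching nor dominant.
\end{proof}

\subsection{Reduction from satisfiability}

We reduce from satisfiability of CNF formulas in which every clause is non-empty and either \emph{positive} (no literal is negated) or \emph{negative} (every literal is negated). This case is \NP-hard. Indeed, in an arbitrary formula we can replace $\neg\xi$ by a new variable $\xi'$ and add the clauses $\xi\vee\xi'$ and $\neg\xi\vee\neg\xi'$.

The instance has residents $r,s$, hospitals $h,w,t$, and a number of \emph{squares}. A square $Z$ consists of residents $a_Z,a'_Z$ and hospitals $b_Z,b'_Z$ with the following lists.
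\begin{center}
\begin{tabular}{ll@{\qquad\qquad}ll}
$a_Z$: & $b_Z$, [middle], $b'_Z$, [last] & $b_Z$: & $a'_Z$, [middle], $a_Z$, [last]\\
$a'_Z$: & $b'_Z$, $b_Z$ & $b'_Z$: & $a_Z$, $a'_Z$
\end{tabular}
\end{center}
The brackets hold neighbours outside the square, in any order.

Each occurrence of a literal gets its own square, and the squares of a clause are arranged in a chain. The chain of a positive clause ends with one extra square, which represents no literal. We add three kinds of edges.
\begin{itemize}
\item \textbf{Links.} A chain $Z_1,\dots,Z_k$ has the links $(s,b_{Z_1})$, $(a_{Z_i},b_{Z_{i+1}})$ for $1\le i<k$, and $(a_{Z_k},t)$. In a positive chain, each $b_Z$ puts its link in [last], and each $a_Z$ puts its link in [middle], except that the link to $t$ goes in [last]. In a negative chain, each $b_Z$ puts its link in [middle], and each $a_Z$ puts its link in [last].
\item \textbf{Conflict edges.} If $Y$ is an occurrence of $\neg\xi$ and $Z$ is an occurrence of $\xi$, add $(a_Y,b_Z)$. Both ends put this edge in [middle].
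\item \textbf{Return edges.} If $Z$ is an occurrence of a positive literal, add $(a_Z,w)$. The resident $a_Z$ puts this edge in [last].
\end{itemize}
The remaining lists are as follows. The order within each group is arbitrary.
\begin{center}
\begin{tabular}{ll}
$r$: & $w$, $h$\\
$s$: & (first links of positive chains), $w$, (first links of negative chains), $h$\\
$h$: & $r$, $s$\\
$w$: & $r$, (return edges), $s$\\
$t$: & (last links of all chains)
\end{tabular}
\end{center}
The given edge is $e^*=(s,w)$. The construction takes polynomial time.

\subsection{Correctness of the reduction}

A square $Z$ is \emph{straight} in a matching that contains $(a_Z,b_Z)$ and $(a'_Z,b'_Z)$. It is \emph{crossed} in one that contains $(a_Z,b'_Z)$ and $(a'_Z,b_Z)$. A feasible matching is \emph{normal} if it contains $(r,h)$ and $(s,w)$, and every square is straight or crossed. A normal matching leaves $t$ unmatched.

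A positive occurrence is \emph{active} if its square is straight, and a negative occurrence is active if its square is crossed. The lists give the following weights for the edges outside a normal matching.
\begin{enumerate}[(W1)]
\item $\wt(r,w)=2$ and $\wt(s,h)=-2$. Return edges and edges inside squares have weight $0$.
\item A link has weight $-2$ if it leaves an active positive occurrence or enters an active negative occurrence. Every other link has weight $0$.
\item A conflict edge has weight $2$, $0$ or $-2$, according to whether two, one or none of its squares are active.
\end{enumerate}

\begin{lemma}\label{lem:sound}
If a popular matching $M$ contains $(s,w)$, then the formula is satisfiable.
\end{lemma}

\begin{proof}
We first show that $M$ is normal. It contains $(r,h)$, since otherwise this edge could be added. Each hospital in a square is the first choice of a resident of that square. If the hospital were unmatched, moving that resident to it would give a margin of at least $1$. So all these hospitals are matched. Their partners lie in squares, because $s$ is matched to $w$.

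Order the squares chain by chain, following each chain, with the negative chains first. The hospitals of a square have no neighbours in later squares. By induction along this order, every square is matched within itself. Hence $M$ is normal.

Every square $Z$ contains an alternating path from $b_Z$ to $a_Z$ that starts and ends with an edge of $M$. It is $b_Z,a_Z$ if $Z$ is straight, and $b_Z,a'_Z,b'_Z,a_Z$ if $Z$ is crossed. Suppose that some clause has no active occurrence. Take the alternating path that starts with $h,r,w,s$ and continues through the chain of this clause to $t$. By (W1) and (W2), its edges outside $M$ have total weight $2$. When we switch $M$ along the path, the only vote not counted in this weight is the loss at $h$. The margin is $1$, a contradiction.

Next suppose that a conflict edge $(a_Y,b_Z)$ joins two active squares. Switch $M$ along the alternating path
\[
b'_Y,\ a_Y,\ b_Z,\ a_Z,\ w,\ s,\ h .
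\]
Here $h$ keeps $r$ and gains $s$. The seven vertices vote $-1,+1,+1,-1,+1,-1,+1$, so the margin is again $1$, a contradiction.

Thus every clause has an active occurrence, and no variable has both an active positive and an active negative occurrence. Set a variable to true exactly when it has an active positive occurrence. This assignment satisfies the formula.
\end{proof}

\begin{lemma}\label{lem:complete}
If the formula is satisfiable, then some popular matching contains $(s,w)$.
\end{lemma}

\begin{proof}
Fix a satisfying assignment and select one true occurrence in each clause. Let $M$ be a normal matching in which exactly the selected occurrences are active. By (W3), no conflict edge has positive weight. By (W2), each chain has exactly one link of weight $-2$, and it is not the link to $t$.

Let $\lambda_2$ be $-2$ on $r$ and $h$, and $0$ elsewhere. The edges $(r,w)$ and $(s,h)$ satisfy the validity inequality with equality. Every other edge outside $M$ has weight at most $0$ and joins vertices of label $0$. So $\lambda_2$ is valid.

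Let $\lambda_1$ be $-1$ on $r$ and $h$, $1$ on $s$ and $w$, and $0$ on $t$. In each chain, give the label $1$ to the vertices of the squares before the link of weight $-2$, and the label $-1$ to those after it. The validity inequality holds for $(r,w)$, for $(s,h)$, and inside the squares. It holds for return edges because $\lambda_1(w)=1$. It holds for links because the label along a chain drops only at the link of weight $-2$.

Finally, consider a conflict edge $(a_Y,b_Z)$. If its weight is $-2$, the inequality holds because both labels are $\pm1$. If its weight is $0$, then either $Y$ is active and $\lambda_1(a_Y)=-1$, or $Z$ is active and $\lambda_1(b_Z)=1$. In both cases $\lambda_1(b_Z)-\lambda_1(a_Y)\ge0$. So $\lambda_1$ is valid, and $M$ is popular by Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(ii)]
Lemmas~\ref{lem:sound} and~\ref{lem:complete} give \NP-hardness. For membership in \NP, let $M$ be a popular matching containing the given edge. If $|M(h)|\ne1$, then $M$ is tight, so a level function certifies its popularity. If $|M(h)|=1$, then by Observation~\ref{obs:split} a pair of level functions, one in $G_1$ and one in $G_2$, certifies it. These certificates have polynomial size by Lemma~\ref{lem:levels}.
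\end{proof}

\end{document}
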